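# The critical width of neural estimators in parametric statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully connected neural estimator sees a sample of $m$ replicates only through the $k$ linear forms computed by its first layer. We ask how large $k$ must be for the network to match the Bayes estimator. For regular models on a convex sample space there is a sharp threshold at $k=rm+o(m)$, where the integer $r$ counts the directions in which the log-likelihood ratios are not affine. Networks of width $o(m)$ do no better than the method of moments based on the sample mean. For the usual Gaussian random field and max-stable models in dimension $d$, we show that $r=d$ and that the smallest risk at width $k$ is of exact order $1/\min(k,m)$. The lower bounds hold for every depth, activation function, choice of weights and training method. They follow from two inequalities for the Fisher information in an arbitrary linear image of a sample.

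## 1 Introduction

Let $Z=(Z^1,\dots,Z^m)$ consist of independent replicates from a distribution $P_\theta$ on $\mathbb R^d$, with $\theta\in\Theta\subset\mathbb R^p$. A neural estimator is a network $f$, trained on simulated pairs $(Z,\theta)$, that aims to minimize

$$R(f)=\int_\Theta E_\theta|f(Z)-\theta|^2\,\pi(\theta)\,d\theta$$

for a prior density $\pi$. Its benchmark is the Bayes estimator $f_m^*(Z)=E(\theta\mid Z)$. A sequence of estimators $f_m$ is *Bayes efficient* if $R(f_m)/R(f_m^*)\to1$.

Rödder, Hentschel and Engelke (2025) prove consistency for fully connected networks applied to the concatenated replicates, and they discuss conditions for Bayes efficiency. The network sizes in that discussion grow faster than exponentially in $m$. Yet in their normal mean example, a single linear form of the data gives the Bayes estimator. This leaves open how wide a neural estimator has to be, and which property of the model decides it.

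One might expect a small width to be enough, because efficiency asks only for a $p$-dimensional statistic up to an error $o(m^{-1/2})$. Jiang, Wang and Yang (2026) show that a slowly growing number of averaged nonlinear features suffices in the Deep Sets estimators of Sainsbury-Dale et al. (2024). There, however, each replicate passes through its own copy of an encoder. A narrow fully connected network has to mix the replicates linearly before it applies any nonlinearity.

We obtain three results on the cost of this mixing. The first identifies the critical width. Let $r$ be the smallest number of rows of a matrix $A$ such that the densities factorize as

$$p_\theta(z)=h(z)\exp\{a(\theta)^\top z\}\,g_\theta(Az).\tag{1}$$

Width $r(m-1)+d+p$ suffices to approach the Bayes risk arbitrarily closely. If $r\ge1$, Bayes efficient networks of width $k_m$ exist if and only if $\liminf k_m/m\ge r$ (Theorem 5.1). Efficiency at sublinear width therefore characterizes subfamilies of natural exponential families.

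The second result describes all sublinear widths. The risk is then asymptotically at least that of the optimal moment estimator based on the sample mean. When the mean identifies $\theta$ regularly, this bound is attained at width $d+p$, so nothing is gained between widths $d+p$ and $o(m)$ (Theorem 5.2).

The third result is non-asymptotic. For a class of models containing the four running examples of Rödder et al., the best risk at width $k$ is of order $1/\min(k,m)$ (Theorem 5.3). In these models, networks of bounded width are inconsistent.

Several lines of earlier work are related. The minimal width for universal approximation is known to exceed the input dimension (Hanin and Sellke, 2017; Park et al., 2021). Those lower bounds concern worst-case targets in a fixed dimension, whereas here the target is prescribed and the dimension grows. Exact data reduction is the subject of the Darmois–Koopman–Pitman theory (Barndorff-Nielsen and Pedersen, 1968) and, for linear statistics, of Peters et al. (1978). Efficiency permits an information loss of $o(m)$, so excluding exact sufficiency is not enough. Linear compression has also been studied for Gaussian likelihoods (Heavens et al., 2000), for typical projections (Diaconis and Freedman, 1984) and for recovery of the entire sample (Wu and Verdú, 2010).

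The closest mathematical precedent comes from the information-theoretic central limit theorem. Brown (1982) and Johnson and Barron (2004) showed that a nearly additive function of a sum is nearly linear, and we borrow from the latter the idea of testing against the location score. Johnson (2020) combined this with the Hoeffding decomposition, following Dembo et al. (2001). Those results treat one equally weighted sum of scalar variables, under a Poincaré or spectral gap condition. We treat every linear map of every rank, without moment conditions, up to the rank at which no information is lost.

## 2 Setup and reduction to linear statistics

### 2.1 Setup and notation

Write $s_\theta=\nabla_\theta\log p_\theta$ for the score, $I_\theta=E_\theta[s_\theta s_\theta^\top]$ for the Fisher information of one replicate, and $S_\theta=\sum_js_\theta(Z^j)$. The following assumption is in force throughout.

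**Assumption 2.1.** The set $\Theta$ is compact and convex with non-empty interior, and $\pi$ is continuous and positive on $\Theta$. The Lebesgue densities $p_\theta$ are positive on an open convex set $\mathcal Z\subset\mathbb R^d$ and vanish outside it. Both $p_\theta(z)$ and $\nabla_\theta p_\theta(z)$ are continuous on $\Theta\times\mathcal Z$. The model is identifiable, and $I_\theta$ is finite, continuous and non-singular.

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the $L^2$ norm of a random variable. The space $C_b^\infty$ consists of bounded smooth functions with bounded derivatives. Constants $c,C>0$ may depend on the model and the prior, but never on $m$, $k$ or the weights.

Let $R_{m,k}$ be the infimum of $R(f)$ over feedforward ReLU networks with any positive number of hidden layers, each having at most $k$ neurons. Let

$$\underline R_{m,k}=\inf\{R(f(W\,\cdot)):\ W\in\mathbb R^{k\times md},\ f:\mathbb R^k\to\mathbb R^p\text{ measurable}\}.$$

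This is a lower bound for every feedforward network whose *first* hidden layer has at most $k$ neurons, whatever its other layers are. The Fisher information in $WZ$ is

$$I_\theta(W)=\operatorname{Cov}_\theta\big(E_\theta[S_\theta\mid WZ]\big)\preceq mI_\theta .$$

### 2.2 From networks to Fisher information

The following three lemmas rely on standard arguments. All proofs are in the appendices.

**Lemma 2.2.** We have $\underline R_{m,k}\le R_{m,k}$, and $R_{m,k}\le\underline R_{m,k-p}$ for $k>p$.

The next lemma is a form of the van Trees inequality (Gill and Levit, 1995). The divergence of a matrix is taken row by row.

**Lemma 2.3.** Let $\Phi:\Theta\to\mathbb R^{p\times p}$ be $C^1$ with compact support in the interior of $\Theta$. Every estimator $f$ that is a function of $WZ$ satisfies, for all $n>0$,

$$nR(f)\ge\int_\Theta\Big\{2\operatorname{tr}\Phi-\frac{\operatorname{tr}(\Phi I_\theta(W)\Phi^\top)+|\operatorname{div}\Phi|^2}{n\pi}\Big\}d\theta.\tag{2}$$

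If $\Psi:\Theta\to\mathbb R^{p\times p}$ is bounded and measurable, then uniformly in $W$ and $f$, as $m\to\infty$,

$$mR(f)\ge\int_\Theta\big\{2\operatorname{tr}\Psi-m^{-1}\operatorname{tr}(\Psi I_\theta(W)\Psi^\top)\big\}\pi\,d\theta-o(1).\tag{3}$$

**Lemma 2.4.** We have $mR(f_m^*)\to R_\infty:=\int_\Theta\operatorname{tr}(I_\theta^{-1})\,\pi\,d\theta$.

### 2.3 Examples

We use the running examples of Rödder et al. (2025). In each case $\Theta$ is a compact convex subset of the stated open parameter range, with non-empty interior. Spatial models are observed at $d$ distinct sites with at least two distinct non-zero distances.

*Gaussian random fields.* The field is centered, with covariance $\tilde C(h)+\tau^2\mathbb 1_{h=0}$ and unknown nugget $\tau>0$. The function $\tilde C$ is either the powered exponential correlation with unknown positive range and unknown exponent in $(0,2)$, or the Matérn correlation with unknown positive range and fixed smoothness.

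*Max-stable distributions.* The logistic model, for $d\ge2$ and $\theta\in(0,1)$, has distribution function $\exp\{-(\sum_az_a^{-1/\theta})^\theta\}$. The Brown–Resnick model has semivariogram $\gamma(h)=\theta_1h^{\theta_2}$, with $\theta\in(0,\infty)\times(0,2)$. Both have unit Fréchet margins. Since taking logarithms of the data changes which statistics are linear, we also treat both models on the Gumbel scale.

**Lemma 2.5.** All these models satisfy Assumption 2.1 for any continuous positive prior density.

## 3 Information lost in the first layer

We first show that a linear map of too small a rank loses a fixed proportion of the information.

**Definition 3.1.** The *nonlinear rank* of the model is the smallest $r\in\{0,\dots,d\}$ such that (1) holds on $\Theta\times\mathcal Z$ for some functions $h,a,g_\theta$ and some $A\in\mathbb R^{r\times d}$ that does not depend on $\theta$.

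Thus $r=0$ means that the model lies in a natural exponential family. A normal vector with independent coordinates, unknown means and exactly $r$ unknown variances has nonlinear rank $r$.

We say that a random vector $Y$ has *location score* $\rho$ if $E|\rho(Y)|^2<\infty$ and $E\nabla g(Y)=-E[g(Y)\rho(Y)]$ for all $g\in C_b^\infty$. For a smooth density $q$ with $\int|\nabla q|^2/q<\infty$, one has $\rho=\nabla q/q$. The next assumption is needed only for quantitative refinements.

**Assumption 3.2.** Each $P_\theta$ has a location score $\rho_\theta$, and $\sup_\theta E_\theta|\rho_\theta|^2<\infty$.

**Proposition 3.3.** For every $\varepsilon>0$ there is $c>0$ such that, for all $m,k$ and $W\in\mathbb R^{k\times md}$,

$$\int_\Theta\operatorname{tr}\{mI_\theta-I_\theta(W)\}\,d\theta\ \ge\ c\,\{(r-\varepsilon)m-k\}.$$

Under Assumption 3.2 this also holds with $\varepsilon=0$.

The proof starts from the fact that the gradient of a function of $WZ$ lies in the row space of $W$. Correlating this gradient with a test function of each replicate gives a matrix of rank at most $k$. If the function is close to the additive statistic $S_\theta$, the Hoeffding decomposition makes this matrix nearly block diagonal. Its diagonal blocks measure the nonlinearity of the score, and this forces the rank to be large.

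The integral over $\Theta$ reflects amortization: one matrix $W$ must serve all parameter values. For example, take $N(0,\mathrm{Id}+u_\theta u_\theta^\top)$ with $u_\theta=(1,\theta,\dots,\theta^{d-1})^\top$ and $d\ge2$. The score at each fixed $\theta$ depends on only two linear forms, but $r=d$.

**Lemma 3.4.** The models of Section 2.3 satisfy Assumption 3.2 and have nonlinear rank $r=d$.

## 4 Information kept by a narrow first layer

Let $I_\theta^{\rm lin}$ be the covariance matrix of the projection of $s_\theta$ onto the affine functions that belong to $L^2(P_\theta)$. If the replicates have uniformly bounded second moments, mean $\mu_\theta$ and covariance $\Sigma_\theta$, then

$$I_\theta^{\rm lin}=\dot\mu_\theta^\top\Sigma_\theta^{-1}\dot\mu_\theta,$$

where $\dot\mu_\theta$ is the Jacobian. A sublinear number of linear forms cannot carry more information per replicate than this.

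**Proposition 4.1.** If $\operatorname{rank}W_m=o(m)$, then for all $\theta\in\Theta$ and $u\in\mathbb R^p$,

$$\limsup_{m\to\infty}m^{-1}u^\top I_\theta(W_m)u\le u^\top I_\theta^{\rm lin}u .$$

When the mean does not depend on $\theta$, more can be said. We call a vector field $v$ a *centered velocity* for $t(Y)\in L^2$ if $E|v(Y)|^2<\infty$, $Ev(Y)=0$, and

$$E[g(Y)t(Y)]=E[\nabla g(Y)^\top v(Y)]\qquad\text{for all }g\in C_b^\infty .$$

**Assumption 4.2.** Under $P_\theta$, each component of $s_\theta$ has a centered velocity, with second moment bounded uniformly in $\theta$.

This can be checked on the simulator. Suppose that $Z^1=T(\theta,\xi)$ for a random seed $\xi$, that $T$ has bounded mean-square derivatives in $\theta$, and that $E_\theta Z^1$ is constant. Then $E[\partial_{\theta_l}T\mid Z^1]$ is a centered velocity for $s_{\theta,l}$.

**Proposition 4.3.** Under Assumptions 3.2 and 4.2,

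$$\sup_{\theta\in\Theta}\operatorname{tr}I_\theta(W)\le C\operatorname{rank}W\qquad\text{for all }m\text{ and }W.\tag{4}$$

On the Fréchet scale the replicates have no mean. We obtain (4) there by a separate argument, which conditions on the approximate magnitude of every observation.

**Lemma 4.4.** All models of Section 2.3 satisfy (4).

## 5 Width requirements for neural estimators

### 5.1 Main results

Combining Sections 3 and 4 with the reduction of Section 2.2 gives the following theorems. Each holds both for $R_{m,k}$, as stated, and for $\underline R_{m,k}$.

**Theorem 5.1 (Critical width).** Let the model have nonlinear rank $r$.

1. If $k\ge r(m-1)+d+p$, then $R_{m,k}=R(f_m^*)$.
2. If $r\ge1$, then
$$\frac{R_{m,k_m}}{R(f_m^*)}\to1\quad\Longleftrightarrow\quad\liminf_{m\to\infty}\frac{k_m}{m}\ge r .$$
3. Under Assumption 3.2 there is $c>0$ such that, whenever $k_m/m\to\kappa\in(0,r)$, all limit points of $R_{m,k_m}/R(f_m^*)$ lie in $[1+c(r-\kappa),\ r/\kappa]$.

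**Theorem 5.2 (Sublinear width).** If $k_m=o(m)$, then

$$\liminf_{m\to\infty}mR_{m,k_m}\ge\int_\Theta\operatorname{tr}\{(I_\theta^{\rm lin})^{-1}\}\,\pi\,d\theta,$$

where the integrand is $+\infty$ if $I_\theta^{\rm lin}$ is singular. Suppose further that the second moments are finite and continuous in $\theta$, and that $\theta\mapsto\mu_\theta$ is injective with Jacobian of rank $p$. Then $mR_{m,k_m}$ converges to this integral whenever $d+p\le k_m=o(m)$.

**Theorem 5.3 (Risk at every width).** If (4) holds, then for all $m,k\ge1$,

$$\frac{c}{\min(k,m)}\le R_{m,k}\le\frac{C}{\min(k,m)} .$$

Lemmas 2.5, 3.4 and 4.4 now give the answer for the running examples.

**Corollary 5.4.** Consider the powered exponential, Matérn, logistic or Brown–Resnick model, the last two on either marginal scale. Networks of width $k_m$ can

- have risk tending to zero if and only if $k_m\to\infty$;
- have risk $O(1/m)$ if and only if $\liminf k_m/m>0$;
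- be Bayes efficient if and only if $\liminf k_m/(md)\ge1$.

In these models an efficient network needs asymptotically as many first-layer neurons as it has inputs.

### 5.2 Discussion

The lower bounds concern the approximation error in the risk decomposition of Rödder et al. They apply to every trained network, so neither more simulations nor regularization can remove them. Deep Sets estimators are consistent with them, because their first layer contains $m$ copies of the first layer of the encoder.

The upper bounds can be approached by training. Fix a nearly optimal network from the proof of Lemma 2.2 and keep its final clipping layers. Minimize the empirical risk over a compact set of the remaining weights that contains this network. The loss is bounded and continuous in the weights, so the uniform law of large numbers applies as the number of simulations grows. We make no claim about the smallest depth or simulation budget at the critical width.

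The Student $t_3$ location model illustrates Theorems 5.1 and 5.2. It has $r=1$, $I_\theta=2/3$ and $I_\theta^{\rm lin}=1/3$. At every width from $2$ to $o(m)$ the best risk is asymptotically twice the Bayes risk, and efficiency requires width $m-o(m)$. In the Cauchy location model $I_\theta^{\rm lin}=0$, so the risk ratio diverges at sublinear width.

Convexity of $\mathcal Z$ cannot simply be dropped. Let $Z^j$ be a Bernoulli($\theta$) variable plus independent uniform noise on $(0,1/3)$. Then $r=1$, but $Z^1+2Z^2$ reveals both Bernoulli variables, so $\lceil m/2\rceil$ linear forms are sufficient.

## 6 Conclusion

The width that a fully connected neural estimator needs is determined by one integer attached to the model. It is bounded for natural exponential families and proportional to the number of replicates for every other model satisfying Assumption 2.1.

Two questions remain open. Between sublinear and critical width, we bound the limiting risk ratio but do not determine it. Also, our constants depend on $d$, so the results do not address a single field observed at a growing number of sites.

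## A Proofs of general results

### A.1 Reduction to linear statistics

We use the following standard fact, both for one replicate and for the whole sample. If $\sup_\theta E_\theta T^2<\infty$, then $\theta\mapsto E_\theta T$ is $C^1$ with gradient $E_\theta[Ts_\theta]$. To see this, note that $s_\theta\sqrt{p_\theta}$ is continuous in $L^2$, being pointwise continuous with continuous norm, and that $T\sqrt{p_\theta}$ is weakly continuous. Their inner product is therefore continuous, and Fubini's theorem along segments identifies it as the gradient. In particular, $E_\theta s_\theta=0$.

Also, $u^\top I_\theta(W)u$ is the supremum of $E_\theta[2f(WZ)u^\top S_\theta-f(WZ)^2]$ over bounded $f$. It is thus lower semicontinuous in $\theta$, and hence measurable.

**Proof of Lemma 2.2.** The first inequality is immediate. For the second, let $W$ have $k-p$ rows and let $f$ be measurable. Projection onto $\Theta$ does not increase the risk, so we may assume that $f$ takes values in $\Theta\subset[-B,B]^p$. By approximation in $L^2$ of the marginal law of $WZ$, we may also assume that $f$ is continuous.

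Theorem 1 of Hanin and Sellke (2017) states that ReLU networks with hidden widths at most $n+p$ approximate every continuous map from a cube in $\mathbb R^n$ to $\mathbb R^p$ uniformly. Apply it with $n=k-p$ on a cube of probability close to one, and absorb $W$ into the first affine map. Finally, clip each output to $[-B,B]$ by $x\mapsto B-(2B-(x+B)_+)_+$, which takes two layers of width $p$. The resulting risk is arbitrarily close to that of $f(W\,\cdot)$. ∎

**Proof of Lemma 2.3.** We may again assume that $f$ is bounded. Put $U_\theta=\Phi E_\theta[S_\theta\mid WZ]+\operatorname{div}\Phi$. Integration by parts gives

$$\int E_\theta[(f-\theta)^\top U_\theta]\,d\theta=\int\sum_{a,b}\big\{\Phi_{ab}\,\partial_bE_\theta f_a+(E_\theta f_a-\theta_a)\,\partial_b\Phi_{ab}\big\}d\theta=\int\operatorname{tr}\Phi\,d\theta .$$

Moreover, $E_\theta|U_\theta|^2=\operatorname{tr}(\Phi I_\theta(W)\Phi^\top)+|\operatorname{div}\Phi|^2$. Now (2) follows from

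$$2(f-\theta)^\top U_\theta\le n\pi|f-\theta|^2+|U_\theta|^2/(n\pi).$$

For (3), take $n=m$ and approximate $\pi\Psi$ by $\Phi$ in $L^2(\Theta)$. The error is uniform because $I_\theta(W)/m$ and $1/\pi$ are bounded. ∎

The next lemma is the usual two-step method of moments (Hansen, 1982).

**Lemma A.1.** Let $T:\mathcal Z\to\mathbb R^n$ have uniformly bounded second moments and a continuous non-singular covariance $\Sigma_\theta$. Suppose that its mean $\mu_\theta$ is injective with Jacobian of rank $p$. Then there are estimators $\hat\theta_m$, depending only on $\bar T=m^{-1}\sum_jT(Z^j)$, such that

$$mR(\hat\theta_m)\to\int\operatorname{tr}\{(\dot\mu_\theta^\top\Sigma_\theta^{-1}\dot\mu_\theta)^{-1}\}\,\pi\,d\theta.$$

*Proof.* Compactness, injectivity and the rank condition give $|\mu_\theta-\mu_{\theta'}|\ge c|\theta-\theta'|$. Let $\tilde\theta$ be a measurable minimizer of $|\bar T-\mu_{\theta'}|$ over $\theta'\in\Theta$. Set

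$$G_\theta=(\dot\mu_\theta^\top\Sigma_\theta^{-1}\dot\mu_\theta)^{-1}\dot\mu_\theta^\top\Sigma_\theta^{-1},\qquad\hat\theta_m=\tilde\theta+G_{\tilde\theta}(\bar T-\mu_{\tilde\theta}).$$

Both $|\tilde\theta-\theta|$ and $|\hat\theta_m-\theta|$ are at most $C|\bar T-\mu_\theta|$. Taylor's formula gives

$$\hat\theta_m-\theta=G_\theta(\bar T-\mu_\theta)+o(|\bar T-\mu_\theta|).$$

For each $\theta$, the variables $m|\bar T-\mu_\theta|^2$ are uniformly integrable, with mean $\operatorname{tr}\Sigma_\theta$. Hence $mE_\theta|\hat\theta_m-\theta|^2\to\operatorname{tr}(G_\theta\Sigma_\theta G_\theta^\top)$. Dominated convergence in $\theta$ finishes the proof. ∎

**Proof of Lemma 2.4.** The lower bound is (3) with $W=\mathrm{Id}$ and $\Psi=I_\theta^{-1}$.

For the upper bound, fix a small $\varepsilon>0$. By compactness of $\Theta$ there are finitely many functions in $C_c(\mathcal Z)$ whose span is within $\varepsilon$ of each component of $s_\theta$ in $L^2(P_\theta)$, for all $\theta$. Their mean has Jacobian of rank $p$, so it separates all sufficiently close parameters. By identifiability and compactness, finitely many further functions in $C_c(\mathcal Z)$ separate the remaining pairs.

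Let $T$ be a basis of the span of all these functions. It satisfies the conditions of Lemma A.1. The matrix $\dot\mu_\theta^\top\Sigma_\theta^{-1}\dot\mu_\theta$ is the covariance of the projection of $s_\theta$ onto the span of $1$ and $T$, so it is at least $I_\theta-p\varepsilon^2\mathrm{Id}$. Let $\varepsilon\to0$. ∎

### A.2 Functions of few linear forms

The following lemma contains the two inequalities behind all our lower bounds.

**Lemma A.2.** Let $Y^1,\dots,Y^n$ be independent in $\mathbb R^d$, with location scores $\rho_j$ and $J_j=E|\rho_j|^2$. Let $H$ be the orthogonal projection onto the row space of a matrix $W$ with $nd$ columns. Denote its $d\times d$ blocks by $H_{ij}$ and put $\ell_j=\operatorname{tr}H_{jj}$, so that $\sum_j\ell_j=\operatorname{rank}W$.

(a) If $t_j(Y^j)$ has a centered velocity $v_j$, with $\beta_j=E|v_j|^2$, then

$$\Big\|E\Big[\sum_jt_j(Y^j)\,\Big|\,WY\Big]\Big\|^2\le\sum_j\ell_j\big(2\|t_j\|^2+4J_j^2+4\beta_j^2\big).$$

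(b) Suppose that the $Y^j$ have a common density $q$, and write $J=J_j$. Let $\psi\in C_c^\infty$ have integral zero, with $q$ bounded away from zero on its support. Let $s\in L^2(q)$ and $u=-\int s\nabla\psi$. Then every $F=f(WY)$ with $f\in C_b^\infty$ satisfies

$$\sum_ju^\top(\mathrm{Id}-H_{jj})u\le\Big(\int\frac{|\nabla\psi|^2+2J\psi^2}{q}\Big)\operatorname{Var}\Big(F-\sum_js(Y^j)\Big).$$

*Proof.* Let $F=f(WY)$ with $f\in C_b^\infty$. Denote its first- and second-order Hoeffding components by $F_j$ and $F_{ij}$. They are orthogonal, so

$$\sum_j\|F_j\|^2+\sum_{i<j}\|F_{ij}\|^2\le\operatorname{Var}F.$$

Given centered square-integrable functions $v_j(Y^j)$, scalar or vector valued, define a block matrix $M$ by

$$M_{ij}=E[\nabla_iF\;v_j(Y^j)^\top],$$

where $\nabla_i$ is the gradient in $Y^i$. The gradient of $F$ lies in the row space of $W$, so

$$HM=M.\tag{5}$$

For $i\ne j$, integration by parts in $Y^i$ gives $M_{ij}=-E[F\rho_iv_j^\top]$. Since $\rho_i$ and $v_j$ are centered, $F$ may be replaced by $F_{ij}$ in this expectation. Therefore

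$$|M_{ij}|^2\le J_i\,E|v_j|^2\,\|F_{ij}\|^2,\qquad i\ne j.\tag{6}$$

(a) Take the given velocities as $v_j$. Each $t_j$ is centered, and $E[Ft_j]=E[F_jt_j]=\operatorname{tr}M_{jj}$. For the indices with $\ell_j>1/2$, Cauchy–Schwarz gives

$$\sum_{\ell_j>1/2}|E[Ft_j]|\le\Big(2\sum_j\ell_j\|t_j\|^2\Big)^{1/2}\Big(\sum_j\|F_j\|^2\Big)^{1/2}.$$

If $\ell_j\le1/2$, then $(\mathrm{Id}-H_{jj})^{-1}$ has operator norm at most $2$, and (5) gives

$$M_{jj}=(\mathrm{Id}-H_{jj})^{-1}\sum_{i\ne j}H_{ji}M_{ij}.$$

Using (6), the identity $\sum_i|H_{ij}|^2=\ell_j$ and $2J_i\beta_j\le J_i^2+\beta_j^2$, we obtain

$$\sum_{\ell_j\le1/2}|E[Ft_j]|\le2\sum_{i\ne j}|H_{ji}|\sqrt{J_i\beta_j}\,\|F_{ij}\|\le2\Big(\sum_j\ell_j(J_j^2+\beta_j^2)\Big)^{1/2}\Big(\sum_{i<j}\|F_{ij}\|^2\Big)^{1/2}.$$

Add the two bounds and apply Cauchy–Schwarz. This bounds $(E[F\sum_jt_j])^2$ by $\|F\|^2$ times the right-hand side of (a). Such $F$ are dense among the square-integrable functions of $WY$, which proves (a).

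(b) Take $v_j=\psi/q$ and put $D=F-\sum_js(Y^j)$. Then $D_{ij}=F_{ij}$, and $F_j=s+D_j$ up to a constant. Hence

$$M_{jj}=-\int F_j\nabla\psi=u-\int D_j\nabla\psi .$$

Let $M^0$ be the $nd\times n$ block diagonal matrix with all diagonal blocks equal to $u$. By Cauchy–Schwarz and (6),

$$|M-M^0|^2\le\Big(\int\frac{|\nabla\psi|^2}{q}\Big)\sum_j\|D_j\|^2+2J\Big(\int\frac{\psi^2}{q}\Big)\sum_{i<j}\|D_{ij}\|^2 .$$

This is at most the right-hand side of (b). By (5), the left-hand side of (b) equals

$$|(\mathrm{Id}-H)M^0|^2=|(\mathrm{Id}-H)(M^0-M)|^2\le|M-M^0|^2.\qquad∎$$

To use the lemma when $p_\theta$ is only continuous, we split off a smooth component. This device is familiar from limit theorems in total variation; see, for instance, Bally and Caramellino (2016).

**Lemma A.3.** Let $\mathcal K\subset\mathcal Z$ be compact and $w\in(0,1)$. There is a finite family of densities, each having a location score and bounded away from zero on $\mathcal K$, such that for every $\theta$ some member $q$ satisfies $wq\le p_\theta$.

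*Proof.* Fix $\theta$. Choose $\chi\in C_c(\mathcal Z)$ with $0\le\chi\le1$, $\chi=1$ on $\mathcal K$ and $\int\chi^2p_\theta>\sqrt w$. A sufficiently fine mollification $g\in C_c^\infty(\mathcal Z)$ of $\chi\sqrt{p_\theta}$ is positive on $\mathcal K$. It also satisfies $\int g^2>\sqrt w$, and $\sqrt w\,g^2<p_\theta$ on its support.

The density $q=g^2/\int g^2$ has $\int|\nabla q|^2/q<\infty$, and $wq<p_\theta$ on its compact support. The last inequality persists in a neighborhood of $\theta$. Finitely many such neighborhoods cover $\Theta$. ∎

Given such a $q$, generate each replicate from $q$ with probability $w$, and from $(p_\theta-wq)/(1-w)$ otherwise. Let $G$ be the set of indices drawn from $q$, and let $\mathcal G$ be the $\sigma$-field generated by $G$ and $(Z^j)_{j\notin G}$. Given $\mathcal G$, the variables $Z^G=(Z^j)_{j\in G}$ are independent with density $q$. Moreover, $WZ$ is then a translate of $W_GZ^G$, where $W_G$ consists of the corresponding columns of $W$.

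### A.3 Information bounds

**Proof of Proposition 3.3.** We may assume that $r\ge1$. Let $\mathcal D$ be the set of $\psi\in C_c^\infty(\mathcal Z)$ with integral zero. Let $U\subset\mathbb R^d$ be the span of the vectors

$$u_{\theta,\psi,l}=-\int s_{\theta,l}\nabla\psi,\qquad\theta\in\Theta,\ \psi\in\mathcal D,\ 1\le l\le p .$$

*Step 1: $\dim U\ge r$.* Fix $\theta_0$ and put $L_\theta=\log(p_\theta/p_{\theta_0})$. This is an integral of scores along the segment from $\theta_0$ to $\theta$. Thus $\int L_\theta\,y^\top\nabla\psi=0$ for all $y\in U^\perp$ and $\psi\in\mathcal D$.

A distribution that vanishes on $\mathcal D$ is a constant. The distributional derivative of $L_\theta$ in direction $y$ is therefore a constant, which is linear in $y$ and can be written as $a(\theta)^\top y$. Since $\mathcal Z$ is convex, the continuous function $L_\theta(z)-a(\theta)^\top z$ is constant on each set $(z+U^\perp)\cap\mathcal Z$. This gives (1), with the rows of $A$ forming a basis of $U$.

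*Step 2: counting dimensions.* Choose finitely many pairs $(\psi,l)$ whose vectors span $U$ as $\theta$ varies. Summing over these pairs, set

$$\Gamma=\sum_{(\psi,l)}\int_\Theta u_{\theta,\psi,l}\,u_{\theta,\psi,l}^\top\,d\theta.$$

By continuity in $\theta$, the range of $\Gamma$ is $U$. Hence $\Gamma\succeq c_0P_U$ for some $c_0>0$, where $P_U$ is the projection onto $U$.

Let $Q=\mathrm{Id}-H$ be the projection onto $\ker W$, and put $\bar Q=\sum_jQ_{jj}\succeq0$. Then

$$\operatorname{tr}(\Gamma\bar Q)\ge c_0\operatorname{tr}(P_U\bar Q)\ge c_0(m\dim U-\operatorname{tr}H)\ge c_0(rm-k).\tag{7}$$

*Step 3: comparison with the information loss.* Apply Lemma A.3 with $\mathcal K$ containing the supports of the chosen $\psi$. Fix $u=u_{\theta,\psi,l}$. Let $Q^G$ be the projection onto the vectors in $\ker W$ whose blocks outside $G$ vanish. Then $Q-Q^G$ is a projection of rank at most $d(m-\#G)$, and so

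$$u^\top\bar Qu\le\sum_{j\in G}u^\top Q^G_{jj}u+|u|^2d(m-\#G).$$

On the blocks in $G$, the matrix $Q^G$ is the projection onto $\ker W_G$. Apply Lemma A.2(b) conditionally on $\mathcal G$ and take expectations. For all $f\in C_b^\infty$ this gives

$$u^\top\bar Qu\le C_wE_\theta\{f(WZ)-S_{\theta,l}\}^2+|u|^2d(1-w)m .$$

The constant $C_w$ does not depend on $\theta$, because the family in Lemma A.3 is finite. The infimum of the expectation over $f$ is the $l$th diagonal entry of $mI_\theta-I_\theta(W)$. Summing over the chosen pairs, integrating over $\Theta$ and using (7), we get

$$c_0(rm-k)\le C_w'\int_\Theta\operatorname{tr}\{mI_\theta-I_\theta(W)\}\,d\theta+d(1-w)m\operatorname{tr}\Gamma .$$

Choose $w$ so that $d(1-w)\operatorname{tr}\Gamma\le c_0\varepsilon$. Under Assumption 3.2 we can instead take $q=p_\theta$ and $w=1$. ∎

**Proof of Proposition 4.1.** Let $\mathcal A$ be the space of affine functions in $L^2(P_\theta)$. Let $\mathcal T$ be the space of functions $-\operatorname{div}\Psi/p_\theta$ with $\Psi\in\mathcal D^d$. A function in $L^2(P_\theta)$ is orthogonal to $\mathcal T$ exactly when its distributional gradient is constant, that is, when it is affine. Thus $\mathcal T$ is dense in $\mathcal A^\perp$, and

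$$u^\top I_\theta^{\rm lin}u=\inf_{\Psi\in\mathcal D^d}E_\theta\big(u^\top s_\theta+\operatorname{div}\Psi/p_\theta\big)^2.\tag{8}$$

As an infimum of continuous functions of $\theta$, this is measurable.

Fix $\Psi$ and put $t=-\operatorname{div}\Psi/p_\theta$. Apply Lemma A.3 with $w=1/2$ and $\mathcal K=\operatorname{supp}\Psi$. Under $q$, the function $\tilde t=-\operatorname{div}\Psi/q$ has the centered velocity $\Psi/q$. Since $P(j\in G\mid Z)=q(Z^j)/\{2p_\theta(Z^j)\}$, we have

$$\sum_jt(Z^j)=2E\Big[\sum_{j\in G}\tilde t(Z^j)\,\Big|\,Z\Big].$$

Jensen's inequality and Lemma A.2(a), applied conditionally on $\mathcal G$, yield

$$\Big\|E\Big[\sum_jt(Z^j)\,\Big|\,WZ\Big]\Big\|\le2\Big\|E\Big[\sum_{j\in G}\tilde t(Z^j)\,\Big|\,WZ,\mathcal G\Big]\Big\|\le C_\Psi\sqrt{\operatorname{rank}W}.$$

The function $u^\top s_\theta-t$ is centered. Therefore

$$\{u^\top I_\theta(W)u\}^{1/2}\le\sqrt m\,\|u^\top s_\theta-t\|+C_\Psi\sqrt{\operatorname{rank}W}.$$

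Divide by $\sqrt m$, let $m\to\infty$, and take the infimum in (8). ∎

**Proof of Proposition 4.3.** Apply Lemma A.2(a) to each component of the score. ∎

### A.4 Main results

By Lemma 2.2, it suffices to prove the lower bounds for $\underline R_{m,k}$ and the upper bounds for $R_{m,k}$.

**Proof of Theorem 5.1.** With $A$ as in Definition 3.1, the linear map

$$T(z)=\Big(Az^1,\dots,Az^m,\sum_jz^j\Big)$$

has rank $rm+d-r$. By (1), the posterior mean $f_m^*$ is constant on its fibers in $\mathcal Z^m$. Since $f_m^*$ is continuous and $T$ is open onto its range, $f_m^*$ is a continuous function of $T$. Lemma 2.2 gives part 1.

Let $r\ge1$ and $k\ge d+p$. Applying part 1 to the first $n=\min\{m,\ 1+\lfloor(k-d-p)/r\rfloor\}$ replicates gives $R_{m,k}\le R(f_n^*)$. Together with Lemma 2.4, this proves sufficiency in part 2 and the upper bound in part 3.

For the converse, use (3) with $\Psi=I_\theta^{-1}$. Every function $f$ of $WZ$ satisfies

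$$mR(f)\ge R_\infty+\frac1m\int\operatorname{tr}\big[I_\theta^{-1}\{mI_\theta-I_\theta(W)\}I_\theta^{-1}\big]\pi\,d\theta-o(1).$$

Both $\pi$ and the eigenvalues of $I_\theta^{-1}$ are bounded away from zero. Proposition 3.3 therefore gives

$$m\underline R_{m,k}\ge R_\infty+c_\varepsilon(r-\varepsilon-k/m)-o(1).$$

If $\liminf k_m/m<r$, a small $\varepsilon$ shows that the risk ratio stays away from one along a subsequence. Under Assumption 3.2, taking $\varepsilon=0$ gives the lower bound in part 3. ∎

**Proof of Theorem 5.2.** Use (3) with $\Psi=(I_\theta^{\rm lin}+\delta\,\mathrm{Id})^{-1}$ for $\delta>0$. Proposition 4.1 and the reverse Fatou lemma give

$$\liminf m\underline R_{m,k_m}\ge\int\{2\operatorname{tr}\Psi-\operatorname{tr}(\Psi I_\theta^{\rm lin}\Psi)\}\,\pi\,d\theta\ge\int\operatorname{tr}(\Psi)\,\pi\,d\theta .$$

Let $\delta\downarrow0$ and use monotone convergence. The matching upper bound follows from Lemma A.1 with $T(z)=z$, and from Lemma 2.2. ∎

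**Proof of Theorem 5.3.** Let $n=\min(k,m)$. By (4) and $I_\theta(W)\preceq mI_\theta$, we have $\operatorname{tr}I_\theta(W)\le Cn$. Fix an admissible $\Phi_0$ with $\int\operatorname{tr}\Phi_0=1$, and apply (2) to $t\Phi_0$. This gives $n\underline R_{m,k}\ge2t-C't^2$, and we take $t=1/C'$.

For $k\ge d+p$, Lemma 2.2 gives $R_{m,k}\le R(f_{n'}^*)$ with $n'=\min\{m,\lfloor(k-p)/d\rfloor\}\ge cn$. Lemma 2.4 bounds this by $C/n$. For smaller $k$ a constant network suffices. ∎

## B Proofs for the examples

### B.1 Gaussian random fields

**Proof of Lemmas 2.5, 3.4 and 4.4, Gaussian case.** The covariance matrix $\Sigma_\theta$ is smooth in $\theta$ and positive definite. Its diagonal determines $\tau>0$. In the powered exponential model with range $\lambda$ and exponent $\alpha$, two distances determine the slope and intercept of

$$\log\{-\log\tilde C(h)\}=\alpha\log h-\alpha\log\lambda.$$

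The Matérn correlation has a positive derivative in the range, because $(x^\nu K_\nu(x))'=-x^\nu K_{\nu-1}(x)<0$. In both cases $\theta\mapsto\Sigma_\theta$ is injective with injective derivative, which gives Assumption 2.1.

The location score is $-\Sigma_\theta^{-1}z$. A centered velocity for $s_{\theta,l}$ is $\frac12(\partial_{\theta_l}\Sigma_\theta)\Sigma_\theta^{-1}z$. Hence Assumptions 3.2 and 4.2 hold, and so does (4).

If $\theta$ and $\theta'$ differ only in the nugget, then $\Sigma_\theta^{-1}-\Sigma_{\theta'}^{-1}$ is definite. Their log-likelihood ratio is affine along no line, so $r=d$. ∎

### B.2 Max-stable distributions

Throughout this subsection, $X$ is one replicate on the Gumbel scale, with density $p$ and distribution function $e^{-V}$. The replicate on the Fréchet scale is $e^X$. We suppress $\theta$, and a dot denotes the derivative in one of its coordinates. All constants are uniform over $\Theta$.

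We recall the standard structure of both models; see Dombry et al. (2017). The vector $X$ is the coordinatewise maximum of a Poisson process on $\mathbb R^d$ with a positive intensity $\lambda$, and $V(x)=\int_{y\not\le x}\lambda(y)\,dy$. Moreover, $V(x+t\mathbf 1)=e^{-t}V(x)$. For non-empty $B\subset[d]=\{1,\dots,d\}$, put $\partial_B=\prod_{a\in B}\partial_a$ and $\lambda_B=-\partial_BV>0$. Then

$$V=\sum_a\lambda_{\{a\}},\qquad p=e^{-V}\sum_\tau\prod_{B\in\tau}\lambda_B,\tag{9}$$

where $\tau$ runs over the partitions of $[d]$. Define

$$\operatorname{osc}x=\max_ax_a-\min_ax_a,\qquad\omega(x)=1+\operatorname{osc}x+V(x).$$

We have $\max_ae^{-x_a}\le V(x)\le\sum_ae^{-x_a}$, and the margins are standard Gumbel. Hence every moment of $\omega(X)$ is bounded uniformly in $\theta$.

**Lemma B.1.** In both models $|\nabla p|\le C\omega^Cp$, and there are smooth functions $K_{ab}$ such that

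$$\dot p=\sum_{a\ne b}\partial_a\partial_bK_{ab},\qquad|K_{ab}|+|\nabla K_{ab}|+|\nabla^2K_{ab}|\le C\omega^Cp.\tag{10}$$

Furthermore, for all $n\ge1$ and $u\in\mathbb R$,

$$E[\omega(X)^n\mathbb 1_{\max X>u}]\le C_n\min(1,e^{-u}),\qquad P(\min X>u)\ge c\min(1,e^{-u}).\tag{11}$$

*Proof.* We first verify three properties.

(i) $|\nabla\lambda_B|+|\nabla^2\lambda_B|\le C\omega^C\lambda_B$.

(ii) $\dot V=\sum_{a\ne b}g_{ab}\lambda_{\{a,b\}}$ for functions $g_{ab}$ such that, for each $B\supset\{a,b\}$,
$$\partial_{B\setminus\{a,b\}}(g_{ab}\lambda_{\{a,b\}})=g_{ab,B}\lambda_B,$$
where $g_{ab,B}$ and its first two derivatives are bounded by $C\omega$.

(iii) $\lambda(y)\le C\exp(-\max y-c\operatorname{osc}y)$.

*Logistic model.* Put $T=\sum_ae^{-x_a/\theta}$, $w_a=e^{-x_a/\theta}/T$ and $h_a=-\log w_a$. Then

$$V=T^\theta,\qquad\lambda_B=V\prod_{a\in B}w_a\prod_{j=1}^{\#B-1}\frac{j-\theta}{\theta}.$$

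The first two derivatives of $\log T$ are bounded, which gives (i). Property (iii) follows from $V\le de^{-\min x}$, $\min_aw_a\le e^{-\operatorname{osc}x/\theta}$ and $\theta<1$.

The function $\varphi(h)=h/(1-e^{-h})$ is smooth on $[0,\infty)$, with bounded derivatives of every positive order. We have

$$\dot V=V\sum_aw_ah_a=\frac{\theta}{1-\theta}\sum_{a\ne b}\varphi(h_a)\lambda_{\{a,b\}}.$$

For any smooth $g$, and for $a\in B$ and $i\notin B$,

$$\partial_i\{g(h_a)\lambda_B\}=\Big(g-\frac{g'}{\#B-\theta}\Big)(h_a)\,\lambda_{B\cup\{i\}}.$$

Since $0\le h_a\le C\omega$ and $h_a$ has bounded derivatives, (ii) follows by induction on $B$.

*Brown–Resnick model.* Let $\gamma_{ab}$ be the semivariogram between sites $a$ and $b$. The matrix $\Sigma_{ab}=1+\gamma_{a1}+\gamma_{b1}-\gamma_{ab}$ is positive definite, because the sites are distinct and $\theta_2<2$. With $N\sim N(0,\Sigma)$,

$$V(x)=E\max_a\exp(N_a-\Sigma_{aa}/2-x_a).$$

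The heat equation for Gaussian densities and the identity $\sum_b\partial_bV=-V$ give

$$\dot V=\tfrac12\sum_{a,b}\dot\Sigma_{ab}\partial_a\partial_bV+\tfrac12\sum_a\dot\Sigma_{aa}\partial_aV=\tfrac12\sum_{a\ne b}\dot\gamma_{ab}\lambda_{\{a,b\}}.$$

This is (ii) with constant coefficients.

For each $a$, the intensity $\lambda(y)$ equals $e^{-y_a}$ times a non-degenerate Gaussian density in the differences $(y_b-y_a)_{b\ne a}$. This gives (iii), and also

$$|\nabla\lambda|+|\nabla^2\lambda|\le C(1+\operatorname{osc}y)^2\lambda.$$

For $B\ne[d]$, differentiate $\lambda_B(x)=\int_{y\le0}\lambda(x_B,x_{B^c}+y)\,dy$ under the integral. This yields

$$\frac{|\nabla\lambda_B|+|\nabla^2\lambda_B|}{\lambda_B}\le C\omega^2+CE[|\zeta|^2\mid\zeta\le t].$$

Here $\zeta$ is centered Gaussian, with the conditional covariance of the differences in $B^c$ given those in $B$, and $|t|\le C\omega$. Jensen's inequality applied to $e^{c|\zeta|^2}$ bounds the conditional moment by $C\{1-\log P(\zeta\le t)\}\le C(1+|t|^2)$. This proves (i).

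*Derivation of (10).* The bound on $\nabla p$ follows from (i) and (9). By (ii), $\dot p=-\partial_{[d]}(\dot Ve^{-V})$ has the form (10) with

$$K_{ab}=-\partial_{[d]\setminus\{a,b\}}\big(g_{ab}\lambda_{\{a,b\}}e^{-V}\big)=-e^{-V}\sum_\tau g_{ab,B_\tau}\prod_{B\in\tau}\lambda_B .$$

The last sum runs over the partitions in which one block $B_\tau$ contains both $a$ and $b$. All terms in (9) are positive, so (i) and (ii) give the bounds in (10).

*Derivation of (11).* Let $y$ be the Poisson point that attains $\max X$, and let $X'$ be the maximum of the other points. Then $\operatorname{osc}X\le\operatorname{osc}y$ and $V(X)\le V(X')$. The Mecke formula and (iii) give

$$E[\omega(X)^n\mathbb 1_{\max X>u}]\le\int_{\max y>u}E\{1+\operatorname{osc}y+V(X)\}^n\lambda(y)\,dy\le C_ne^{-u}.$$

The left-hand side is also at most $E\omega(X)^n$. Finally, $\min X>u$ whenever a Poisson point falls in $\{y>u\mathbf 1\}$. By homogeneity this set has intensity at least $ce^{-u}$. ∎

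**Proof of Lemma 2.5, max-stable case.** The density is positive and jointly smooth in $(\theta,x)$. By (10), the score is bounded by $C\omega^C$. Uniform moment bounds and the fixed margins then show that $I_\theta$ is finite and continuous.

By the formulas for $\dot V$ with $d=2$, each probability $P(X_a\le0,X_b\le0)$ has a strictly negative derivative in $\theta$ in the logistic model, and in $\gamma_{ab}$ in the Brown–Resnick model. In the latter, the values of $\log\gamma(h)=\log\theta_1+\theta_2\log h$ at two distances determine $\theta$ with non-singular Jacobian. This gives identifiability. It also gives non-singularity of $I_\theta$, since all probabilities have zero derivative in a null direction of $I_\theta$. These properties are the same on both scales. ∎

**Proof of Lemma 3.4, max-stable case.** The location score has components $\partial_a\log p$ on the Gumbel scale and $e^{-x_a}(\partial_a\log p-1)$ on the Fréchet scale. Both are bounded by $C\omega^C$, which justifies the integration by parts and gives Assumption 3.2.

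Suppose that $r<d$, and take $u\ne0$ with $Au=0$. By (1), every log-likelihood ratio has constant slope in direction $u$. Choose $a$ with $u_a\ne0$, any $b\ne a$, and parameters $\theta,\theta'$ with different $(a,b)$-margins. Put $D=V_\theta-V_{\theta'}$. Homogeneity and (9) give

$$e^{-t}\log\frac{p_\theta}{p_{\theta'}}(x-t\mathbf 1)\to-D(x),\qquad t\to\infty .$$

On the Gumbel scale, it follows that $D$ is constant along lines in direction $u$. On the Fréchet scale, compare the log-likelihood ratio at $e^{-t}z$ and $e^{-t}(z+su)$. This shows that $z\mapsto D(\log z)$ is constant along such lines in the orthant. Letting all other coordinates tend to $+\infty$, the bivariate difference $D_{ab}$ is constant along lines in direction $(u_a,u_b)$, on the respective scale.

We have $|D_{ab}(x)|\le\min(e^{-x_a},e^{-x_b})$. So $D_{ab}$ vanishes on every line along which a coordinate tends to $+\infty$. The only remaining case is the Fréchet scale with $u_au_b<0$. Each line then has an end at which $x_a\to-\infty$ while $x_b$ converges. There, for both parameters,

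$$V_{ab}(x)-e^{-x_a}=\int_{y_a\le x_a,\ y_b>x_b}\lambda(y)\,dy\to0,$$

so $D_{ab}$ vanishes on these lines too. Thus $D_{ab}\equiv0$, contradicting the choice of $\theta$ and $\theta'$. ∎

**Proof of Lemma 4.4, max-stable case.** On the Gumbel scale, (10) shows that $v_a=-\sum_{b\ne a}\partial_bK_{ab}/p$ defines a centered velocity for $\dot p/p$, bounded by $C\omega^C$. Proposition 4.3 applies. It remains to treat the Fréchet scale, where $Z^j=e^{X^j}$.

*Step 1: localization.* Let $\eta$ be the density proportional to $\exp\{-1/(1-|\xi|^2)\}$ on the unit ball. Attach to each replicate the label $L=X+\xi$, with $\xi\sim\eta$ independent, and put $Y=e^{X-L}\in[e^{-1},e]^d$. Write $\eta_l(x)=\eta(l-x)$. Given $L=l$, the density of $X$ is proportional to the smooth, compactly supported function $p\eta_l$.

With $y=e^{x-l}$ and all derivatives taken in $x$, define

$$t_l=\frac{\sum_{a\ne b}\partial_a\partial_b(K_{ab}\eta_l)}{p\eta_l},\qquad v_{l,a}=-y_a\frac{\sum_{b\ne a}\partial_b(K_{ab}\eta_l)}{p\eta_l},\qquad\rho_{l,a}=\frac{\partial_a\log(p\eta_l)-1}{y_a}.$$

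Integration by parts shows that, given $L=l$, the vector $Y$ has location score $\rho_l$, and that $v_l$ is a velocity for $t_l$. This velocity is centered, because $y_a$ does not depend on $x_b$ for $b\ne a$.

Since $\int\eta_l(x)\,dl=1$, we have $E[t_L\mid X]=\dot p(X)/p(X)$, which is the score on either scale. By Lemma B.1, each of $|t_L|$, $|v_L|$ and $|\rho_L|$ is at most

$$\Xi=C\omega(X)^C(1-|\xi|^2)^{-4}\ge1 .$$

Put $\Omega(L)=E[\Xi^4\mid L]$.

*Step 2: a bound with random weights.* We may assume that $W=(W_1,\dots,W_m)$ has full row rank $k$. Let $\Delta_j=\operatorname{diag}(e^{L^j})$, so that $WZ=\sum_jW_j\Delta_jY^j$. Let $\ell_j$ be the block traces of Lemma A.2 for the matrix $(W_1\Delta_1,\dots,W_m\Delta_m)$. Jensen's inequality and Lemma A.2(a), applied conditionally on all labels, give

$$\Big\|E\Big[\sum_j\frac{\dot p}{p}(X^j)\,\Big|\,WZ\Big]\Big\|^2\le\Big\|E\Big[\sum_jt_{L^j}\,\Big|\,WZ,L^1,\dots,L^m\Big]\Big\|^2\le10\sum_jE[\Omega(L^j)\,\ell_j].\tag{12}$$

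*Step 3: removing the weights.* The variable $(1-|\xi|^2)^{-1}$ has all moments, and $|\xi|\le1$. Hence (11) gives, for all $u\in\mathbb R$,

$$E[\Omega(L)\mathbb 1_{\max L>u}]\le C\min(1,e^{-u})\le C'P(\min L>u).\tag{13}$$

With $N_j=\sum_{i\ne j}W_i\Delta_i^2W_i^\top$, we have

$$\ell_j=k-\operatorname{tr}\{N_j(N_j+W_j\Delta_j^2W_j^\top)^{-1}\}.$$

Thus $\ell_j$ is non-decreasing in every coordinate of $L^j$.

Condition on the other labels, and let $h(u)$ be the value of $\ell_j$ at $L^j=u\mathbf 1$. The function $h$ is non-negative, continuous and non-decreasing, and

$$h(\min L^j)\le\ell_j\le h(\max L^j).$$

Integrating (13) over the level sets of $h$ gives, conditionally on the other labels,

$$E[\Omega(L^j)\ell_j]\le E[\Omega(L^j)h(\max L^j)]\le C'E[h(\min L^j)]\le C'E[\ell_j].$$

Since $\sum_j\ell_j=k$, the right-hand side of (12) is at most $10C'k$. Summing over the coordinates of $\theta$ proves (4). ∎
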